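# Biasing the Discount Factor in the Right Direction: Sparse Rewards Favor a Longer Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate dynamic programming sometimes performs better when it is run with a discount factor lower than the true one. Petrik and Scherrer attributed this to rewards that are sparser than the approximation errors, on the basis of upper bounds on the loss. We ask in which direction the laws of the rewards and of the errors actually move the best discount factor. On a random tree with independent, persistent errors, we compute the true return to second order as the planning and evaluation discount factors tend to one. The answer depends on one explicit number $\kappa$, which compares the skewness of the errors with that of the rewards. If $\kappa<1$, the best long planning horizon is $1-\kappa$ times the true horizon. If $\kappa>1$, the best horizon stays bounded as the true one grows. For binary rewards and Gaussian errors, $\kappa$ is positive exactly when a reward is collected in more than half of the steps. In this model, sparse rewards therefore call for a higher discount factor, and sparse penalties for a lower one.

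## 1 Introduction

A policy that will be evaluated with a discount factor $\gamma$ can be computed with another discount factor $\beta$. Petrik and Scherrer [15] found that taking $\beta\approx0.86$ multiplies the undiscounted score of approximate value iteration on Tetris by five. Their explanation is that errors are incurred at every step, while rewards arrive only occasionally. They support it with upper bounds, note that these are loose, and suggest studying errors that follow a probability law.

Later analyses of the planning horizon also work mostly with upper bounds [8, 9, 11], or relate a lower discount factor to regularization [2]. A smaller bound does not imply a better policy. We therefore ask the question directly: *given the law of the rewards and the law of the errors, which discount factor gives the best true return?*

We answer it in the simplest model that has both ingredients. The states form a tree with random rewards, as in Karp and Pearl [10], and the approximation adds independent noise to the action values, as in Thrun and Schwartz [18]. Let $J(\beta,\gamma)$ be the normalized true return. Our main result, Theorem 8, is

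$$J(\beta,\gamma)=J^*-K(1-\beta)^{2/3}\left(1-\kappa+2\,\frac{1-\gamma}{1-\beta}+o(1)\right),$$

with explicit constants $J^*$, $K>0$ and $\kappa$. It is known that deeper search can give worse decisions [5, 14]. The expansion gives a sharp threshold for this effect, and it identifies the best horizon below the threshold.

The approximate value in our model is the maximum of a discounted branching random walk [1, 3]. The closest quantitative results are those of Mallein [13] and of Maillard and Zeitouni [12]. They show that the maximum of a time-inhomogeneous branching process has a correction with exponent $1/3$, given by the first zero of the Airy function. Our problem needs more than the maximum. The path is selected with one reward and one discount factor, and it is evaluated with another reward and another discount factor. We thus need the law of the labels along the selected path, to second order. We obtain it from a transfer operator. Convergence of such operators to an Airy operator was used by Ioffe, Shlosman and Velenik [7] for walks above a given wall. Here the wall is unknown, since it is formed by the competing actions.

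Section 2 defines the model. Section 3 describes the approximate value function along the trajectory of the greedy policy. Section 4 derives the performance and the best discount factor. Section 5 applies these results to sparse rewards.

## 2 Framework and Notations

**Definition 1.** The *random tree MDP* has $b\ge2$ actions. Its states are the finite words over $\{1,\dots,b\}$, the initial state is the empty word, and action $i$ leads from $s$ to $si$. Each pair $(s,i)$ carries a reward $r(s,i)\in[0,1]$ and an error $\xi(s,i)\in\mathbb R$. These labels are independent copies of a pair $(r,\xi)$.

Approximate value iteration starts from $Q_0=0$ and computes

$$Q_{n+1}(s,i)=r(s,i)+\beta\max_jQ_n(si,j)+\xi(s,i).$$

The error is persistent, so it is the Bellman residual of the limit. Its law does not depend on $\beta$, which corresponds to the constant per-step error in the sparsity argument of [15, Section 5]. Let $\pi_\beta$ be greedy for the limit, and let $r_0,r_1,\dots$ be the true rewards it collects. Its *performance* is

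$$J(\beta,\gamma)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbf E r_t .$$

**Assumption 2.** The perceived reward $y=r+\xi$ has a bounded density, and $\mathbf Ee^{\lambda y}<\infty$ for all real $\lambda$.

Let $\mathbf E_\lambda$ denote expectation under the law of $(r,\xi)$ reweighted by $e^{\lambda y}/\mathbf Ee^{\lambda y}$. Since $y$ has no atoms, the relative entropy $\lambda\mathbf E_\lambda y-\log\mathbf Ee^{\lambda y}$ increases strictly from $0$ to $\infty$ on $\lambda\geq0$. Let $\theta$ be the point where it equals $\log b$. Put $\mu=\mathbf E_\theta y$ and $z=y-\mu$, so that

$$\mathbf E_\theta[\,\cdot\,]=b\,\mathbf E[e^{\theta z}\,\cdot\,],\qquad \mathbf E_\theta z=0 .$$

The constants of the problem are

$$J^*=\mathbf E_\theta r,\qquad \nu=\mathbf E_\theta z^2,\qquad \rho=\mathbf E_\theta[rz].$$

We assume $\rho>0$, which is automatic when $r$ is not constant and is independent of $\xi$. Define

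$$r_\perp=r-J^*-\frac\rho\nu z,\qquad \kappa=-\frac\theta\rho\,\mathbf E_\theta[r_\perp z^2].$$

Suppose that $r$ and $\xi$ are independent and not constant. Let $\nu_r,\nu_\xi$ be their variances and $\zeta_r,\zeta_\xi$ their third central moments, all under $\mathbf E_\theta$. Then

$$\kappa=\frac{\theta\,\nu_\xi}{\nu_r+\nu_\xi}\left(\frac{\zeta_\xi}{\nu_\xi}-\frac{\zeta_r}{\nu_r}\right).\tag{1}$$

Replacing $y$ by $z$ does not change $\pi_\beta$. Let $V(s)$ be the supremum, over paths from $s$, of the $\beta$-discounted sum of the labels $z$. Then

$$V(s)=\max_iZ(s,i),\qquad Z(s,i)=z(s,i)+\beta V(si).$$

We write $V$ and $Z$ for variables with these laws. The largest value $M_t$ of $|z|$ at depth $t$ satisfies $\mathbf Ee^{\lambda M_t}\le b^{t+1}\mathbf Ee^{\lambda|z|}$. By Hölder's inequality, $\sum_t\beta^tM_t$ has all exponential moments. So the iteration converges, and $V$ and $Z$ have all exponential moments.

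The variable $Z$ has a bounded density $p_Z$, so ties have probability zero. In particular, $J$ is continuous in $\beta$ by bounded convergence. An action of value $x$ beats its competitors with probability

$$w(x)=\Pr(Z\le x)^{b-1},$$

and $V$ has density $p_V=b\,w\,p_Z$.

We use the scales

$$\varepsilon=1-\beta,\qquad L=\Big(\frac{\nu}{2\theta\varepsilon}\Big)^{1/3},\qquad \delta=\frac{\nu}{2L^2}=\theta\varepsilon L,\qquad \tau=\frac{1-\gamma}{1-\beta}.$$

Thus $\tau$ is the planning horizon divided by the true horizon. Limits are taken along an arbitrary sequence with $\beta\to1$ and $\tau\le T$, for a fixed $T$. Positive constants $c,C$ do not depend on $\beta$ or $\gamma$. Norms and inner products are those of $L^2(\mathbb R)$.

Finally, let $-a=-2.338\ldots$ be the largest zero of the Airy function. Let $\psi=\mathrm{Ai}/\mathrm{Ai}'(-a)$ on $[-a,\infty)$, and $\psi=0$ elsewhere. Since $\psi''=u\psi$ on that half-line, $\psi^2$ and $u\psi^2$ have the antiderivatives $u\psi^2-\psi'^2$ and $(u^2\psi^2-u\psi'^2+\psi\psi')/3$. Hence

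$$\int\psi^2=1,\qquad \int\psi'^2=-\int u\psi^2=\frac a3.\tag{2}$$

## 3 The Approximate Value Function

In this section we show that $w$ acts as a wall located at $m=\mathbf EZ$. We then find the profile of the visited values above this wall.

### 3.1 Concentration

**Lemma 3.** *For every $\beta$ we have $m\le\mathbf EV\le0$. For $\beta$ close to $1$,*

$$\mathbf EV-m\le C,\qquad \mathbf Ee^{\theta(Z-m)/2}\le C,\qquad \mathbf Ee^{-2\theta(Z-m)}\le C.$$

*Proof.* Let $N(\lambda)=\log\mathbf Ee^{\lambda V}$, which is convex with $N(0)=0$. Bounding a maximum by a sum and using $b\,\mathbf Ee^{\theta z}=1$ gives $N(\theta)\le N(\beta\theta)\le\beta N(\theta)$. Hence $N(\theta)\le0$ and $\mathbf EV\le0$. The inequality $m\le\mathbf EV$ is clear.

Let $S_n$ be the largest undiscounted sum of the labels $z$ over paths of length $n$. The Hammersley–Kingman–Biggins theorem [4, 17] states that $S_n/n\to\inf_{\lambda>0}\lambda^{-1}\log(b\,\mathbf Ee^{\lambda z})$ almost surely. Here this limit is $0$. Since $S_n$ dominates the sum along a fixed path, Fatou's lemma gives $\liminf\mathbf ES_n/n\ge0$. Concatenating optimal blocks of length $n$ shows that $\liminf\varepsilon\mathbf EV\ge\mathbf ES_n/n$ for every $n$. Thus $\varepsilon\mathbf EV\to0$, and $\mathbf EV-m=\varepsilon\mathbf EV-\mathbf Ez\le C$.

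Let $Z_1,\dots,Z_b$ be the action values at the root. The argument of Dekking and Host [6] gives

$$\mathbf E|Z-m|\le\mathbf E|Z_1-Z_2|\le2(\mathbf EV-m)\le C.\tag{3}$$

For $\lambda\in\{\theta/2,-2\theta\}$, put $Y_i=e^{\lambda(Z_i-m)}$. We claim that

$$\mathbf EY_1\le C\big(1+\mathbf E\min(Y_1,Y_2)\big).\tag{4}$$

For $\lambda=-2\theta$, this follows from $Z-m=z-\varepsilon m+\beta(V-m)$ and $e^{\beta\lambda(V-m)}\le1+e^{\lambda(V-m)}$.

For $\lambda=\theta/2$, convexity gives

$$N(\lambda)-N(\beta\lambda)\le\varepsilon\big(N(\theta)-N(\lambda)\big)\le-\varepsilon\lambda\mathbf EV\to0.$$

Moreover $\mathbf Ee^{\lambda z}>1/b$, because $\theta$ is the strict minimizer of this Laplace transform. Therefore

$$\frac{\mathbf E\max_iY_i}{\mathbf EY_1}=\frac{e^{N(\lambda)-N(\beta\lambda)}}{\mathbf Ee^{\lambda z}}\le b-c .$$

Now (4) follows from $\max_iY_i\ge\sum_iY_i-\sum_{i<j}\min(Y_i,Y_j)$.

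By (3) and independence, $\mathbf E\min(Y_1,Y_2)\le e^{|\lambda|R}+(C/R)\,\mathbf EY_1$ for every $R>0$. Inserting this in (4) with a large $R$ bounds $\mathbf EY_1$. $\square$

By Markov's inequality, the lemma implies

$$w(x)\le Ce^{2\theta(x-m)},\qquad 1-w(x)\le Ce^{-\theta(x-m)/2}.\tag{5}$$

### 3.2 Visited States

Let $X_t$ be the value $V$ of the state visited at time $t$, and let $z_t$ be the label of the action taken there. Then $X_t=z_t+\beta X_{t+1}$. Define nondecreasing functions by $H_0=1$ and

$$H_{t+1}(x)=b\,\mathbf E[(wH_t)(z+\beta x)].$$

**Lemma 4.** *The variable $X_t$ has density $p_VH_t$. With $V$ independent of $(r,z)$,*

$$\mathbf Ef(r_t,z_t)=b\,\mathbf E\big[f(r,z)\,(wH_t)(z+\beta V)\big].$$

*Proof.* We show by induction that a state $s$ of depth $t$ is visited with probability $b^{-t}H_t(V(s))$, conditionally on the labels of its subtree. Condition on the label of $(s,i)$ and on the subtree of $si$. Action $i$ is greedy with probability $w(Z(s,i))$, and in that case $V(s)=Z(s,i)$. So $(s,i)$ is used with probability $b^{-t}(wH_t)(Z(s,i))$. Averaging over its label completes the induction. Summing over the states, or over the actions, of depth $t$ gives the two claims. $\square$

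We now make the exponential change of measure that is usual for branching walks [17]. Let $k$ be the density of $z$ under $\mathbf E_\theta$. The operator

$$(Af)(x)=\int k(x-\beta x')f(x')\,dx'$$

has adjoint $(A^{\top}f)(x)=\mathbf E_\theta f(\beta x+z)$ and norm at most $\beta^{-1/2}$. Define the functions

$$W=e^{-\theta\varepsilon x}w,\qquad P=e^{\theta\beta x}p_V,\qquad g=b\,e^{\theta x}p_Z,\qquad h_t=e^{-\theta x}wH_t,$$

and $h=(1-\gamma)\sum_t\gamma^th_t$. The functions $W,P,g$ belong to $L^2$. Direct substitution gives

$$g=AP,\qquad P=WAP,\qquad h_{t+1}=WA^{\top}h_t,\qquad h=\gamma WA^{\top}h+(1-\gamma)h_0.\tag{6}$$

By Lemma 4, $h_tg$ is the density of $X_t$, and

$$(1-\gamma)\sum_t\gamma^t\,\mathbf Ef(r_t,z_t)=\mathbf E_\theta[f(r,z)F(z)],\qquad F(z)=\int h(z+\beta x)P(x)\,dx.\tag{7}$$

From (5) we also have

$$h_0(x)\le Ce^{-\theta m}e^{-\theta|x-m|}.\tag{8}$$

**Lemma 5.** *For $\beta$ close to $1$, we have $h\in L^2$ and $|m|\le CL$.*

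*Proof.* Fix points $z_-<0<z_+$ in the support of $z$. The common support of $V$ and $Z$ is invariant under the contractions $x\mapsto z_\pm+\beta x$. It therefore contains their fixed points $z_\pm/\varepsilon$. Iterating one contraction from the fixed point of the other shows that the gaps of the support between these two points have length at most $z_+-z_-$.

In particular, $\Pr(V\ge0)>0$. Since $H_t$ is nondecreasing and $\int p_VH_t=1$, we have $h_t\le h_0/\Pr(V\ge0)$ on $x\le0$. On $x>0$ we have $W\le1$, so $h_{t+1}\le\sup h_t$ there. Thus, for fixed $\beta$, the functions $h_t$ are uniformly bounded. By (6), they are all dominated by one multiple of $W$ for $t\ge1$. Together with (8), this gives $h\in L^2$.

Suppose next that $m\le-(R+2)L$ along a subsequence, for some fixed $R>0$. Let $I=[-(R+1)L,-RL]$, let $I'$ be its middle third, and let $n=\lfloor L^2\rfloor$. On $I$ we have $W\ge e^{\delta R}(1-Ce^{-\theta L/2})$.

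Consider the chain $x_{j+1}=\beta x_j+z_j$, with independent steps $z_j$ of density $k$. While it stays in $I$, it differs over $n$ steps from a centered random walk by $O(R+1)=o(L)$. By Donsker's theorem, from any start in $I'$ it stays in $I$ for $n$ steps and ends in $I'$ with probability at least $c$. This holds for large $L$, with $c$ independent of $R$. By (6),

$$\langle\mathbf 1_{I'},P\rangle=\langle(A^{\top}W)^n\mathbf 1_{I'},P\rangle\ge\big(c\,e^{\nu R/2}-o(1)\big)\langle\mathbf 1_{I'},P\rangle .$$

The left side is positive by the bound on the gaps. This is a contradiction when $R$ is large. $\square$

### 3.3 Scaling Limit

Write $f^L(u)=\sqrt L\,f(Lu)$, and write $\chi_L(x)=\chi(x/L)/\sqrt L$ for the inverse rescaling. Let $\mathcal F$ be the unitary Fourier transform, let $\hat k$ be the characteristic function of $k$, and put $n_L(\omega)=\min(|\omega|,L)$.

Each $B\in\{A,A^{\top}\}$ is a convolution composed with a dilation by $\beta$. For $\chi\in C_c^\infty$, the dilation changes $\chi_L$ by $O(\varepsilon)=o(\delta)$. Also $\hat k(\omega/L)=1-\delta\omega^2+o(\delta)$, and $|1-\hat k(\omega/L)|\le\delta\omega^2$. By dominated convergence,

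$$B\chi_L=(\chi+\delta\chi'')_L+o(\delta)\quad\text{in }L^2.\tag{9}$$

The next lemma gives convergence of the gradients as well as of the functions. This is what determines the second-order term of the performance.

**Lemma 6.** *Let $B\in\{A,A^{\top}\}$ and $1-T\varepsilon\le\gamma'\le1$. Suppose that $f\ge0$, $\|f\|=1$, and*

$$f=\gamma'WBf+e,\qquad 0\le e(x)\le CL^{-3/2}\exp(-\theta|x-m|).$$

*Then $m/L\to-a$ and, in $L^2$,*

$$\sqrt{1+|u|}\,f^L\to\sqrt{1+|u|}\,\psi,\qquad n_L\,\mathcal Ff^L\to|\omega|\,\mathcal F\psi .$$

*Proof.* It suffices to show that every subsequence has a further subsequence with these limits. By Lemma 5, we may assume $m/L\to-\alpha$. Put $f_1=f-e$, and note that $\sqrt{1+|u|}\,e^L\to0$ in $L^2$.

*Energy inequality.* Let $d=1/\beta$ if $B=A$, and $d=1$ otherwise. Plancherel's theorem gives

$$\beta\int_{W>0}\frac{f_1^2}{W^2}\le\beta\|Bf\|^2=\int|\hat k(d\omega)|^2\,|\mathcal Ff(\omega)|^2 .$$

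We subtract $\|f_1\|^2$ and divide by $2\delta$. Using $1-\|f_1\|^2\le2\langle f,e\rangle$, the inequality $\beta/W^2-1\ge\log(\beta/W^2)$, and (5), we obtain

$$\int\Theta_L\,|\mathcal Ff^L|^2+\int U_L\,(f_1^L)^2\le CD_L,\tag{10}$$

where

$$\Theta_L(\omega)=\frac{1-|\hat k(d\omega/L)|^2}{2\delta},\qquad U_L(u)=u-\frac CL+\frac{\big(2\theta(m-Lu)-C\big)_+}{\delta},$$

$$D_L=\int f^L(u)\,L\exp(-\theta|Lu-m|)\,du=\frac1{\sqrt{2\pi}}\int\mathcal Ff^L(\omega)\,\frac{2\theta\exp(i\omega m/L)}{\theta^2+\omega^2/L^2}\,d\omega .$$

*Compactness.* Since $k$ is a density of variance $\nu$, we have $\Theta_L\to\omega^2$ pointwise and $\Theta_L\ge c\,n_L^2$. Let $U(u)=\max(u,-u-2\alpha-2)$. For large $L$ we have $U_L\ge U-C/L$. Moreover, $U_L\to\infty$ uniformly on $(-\infty,-\alpha-\eta]$ for each $\eta>0$.

The multiplier in the Fourier expression of $D_L$, divided by $1+n_L$, is bounded by $C/(1+|\omega|)$. Hence $D_L\le C\|(1+n_L)\mathcal Ff^L\|$. The left side of (10) is at least quadratic in this norm, up to an additive constant. So both integrals in (10) are bounded.

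It follows that $f^L$ is tight in space and in frequency. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^2$ to some $\psi_0\ge0$ of norm one. This limit lies in the Sobolev space $H^1$ and vanishes on $(-\infty,-\alpha]$. Also, $(1+n_L)\mathcal Ff^L$ converges weakly to $(1+|\omega|)\mathcal F\psi_0$, and the multiplier divided by $1+n_L$ converges strongly. Therefore

$$D_L\to(2/\theta)\,\psi_0(-\alpha)=0.$$

*Identification.* Let $\chi\in C_c^\infty(-\alpha,\infty)$. By (5), $\chi_L/(\gamma'W)=(\chi+\delta u\chi)_L+o(\delta)$. On the support of $\chi_L$, the function $e$ is exponentially small in $L$. Insert these facts and (9) in the identity

$$\langle f-e,\ \chi_L/(\gamma'W)\rangle=\langle f,B^{\top}\chi_L\rangle .$$

The terms of order $\delta$ give $\psi_0''=u\psi_0$ on $(-\alpha,\infty)$. The square-integrable solutions are multiples of $\mathrm{Ai}$. Since $\psi_0$ is nonnegative and vanishes at $-\alpha$, we conclude that $\alpha=a$ and $\psi_0=\psi$.

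*Strong convergence.* By Fatou's lemma and (2), the lower limits of $\int\Theta_L|\mathcal Ff^L|^2$ and $\int U(f^L)^2$ are at least $a/3$ and $-a/3$. By (10), the upper limit of their sum is at most $0$. So each converges to its lower bound. Weak convergence together with convergence of norms is strong convergence. We apply this to $\sqrt{\Theta_L}\,\mathcal Ff^L$ and to $\sqrt{U+a+2}\,f^L$. The lemma follows because $U+a+2$ is comparable to $1+|u|$, and $n_L/\sqrt{\Theta_L}$ is bounded and tends to $1$ almost everywhere. $\square$

**Lemma 7.** *The conclusions of Lemma 6 hold for $P/\|P\|$ and for $h/\|h\|$.*

*Proof.* For $P$, apply Lemma 6 with $e=0$ and $\gamma'=1$. For $h$, we must bound the last term of (6), and we first bound $\|P\|$.

Fix $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi(-a)=1$. We have $(1-w)g=AP-e^{\theta\varepsilon x}P$. By (9) and two integrations by parts, using $\psi'(-a)=1$,

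$$\langle\chi_L,(1-w)g\rangle=\delta\|P\|\Big(\int(\chi''-u\chi)\psi+o(1)\Big)=\delta\|P\|\,(1+o(1)).$$

By (5) and Lemma 3, the left side is at most

$$L^{-1/2}\,b\,\mathbf E\big[e^{\theta Z}(1-w(Z))\big]\le CL^{-1/2}e^{\theta m}.$$

Thus $\|P\|\le CL^{3/2}e^{\theta m}$.

Since $1=\langle h,g\rangle\le\beta^{-1/2}\|h\|\|P\|$ and $1-\gamma\le CL^{-3}$, inequality (8) now gives

$$(1-\gamma)h_0/\|h\|\le CL^{-3/2}e^{-\theta|x-m|}.$$

So Lemma 6 applies to $h/\|h\|$, with $\gamma'=\gamma$. $\square$

## 4 Performance of the Greedy Policy

We can now compute the true return. We split the reward into a part that is affine in $z$, which telescopes along the trajectory, and the remainder $r_\perp$, which depends on the curvature of $F$.

**Theorem 8.** *Fix $T<\infty$. As $\beta\to1$, uniformly over $\gamma<1$ with $\tau=(1-\gamma)/(1-\beta)\le T$,*

$$J(\beta,\gamma)=J^*-K(1-\beta)^{2/3}\big(1-\kappa+2\tau+o(1)\big),\qquad K=\frac{a\rho}{6\theta}\Big(\frac{2\theta}{\nu}\Big)^{2/3}.$$

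*Proof.* By (7), $\mathbf E_\theta F(z)=1$ and

$$J(\beta,\gamma)=J^*+\frac\rho\nu\,\bar z+\mathbf E_\theta[r_\perp F(z)],\qquad \bar z=(1-\gamma)\sum_t\gamma^t\,\mathbf Ez_t.\tag{11}$$

*The remainder.* Put $\tilde h=h^L/\|h\|$ and $\tilde P=P^L/\|P\|$. By Plancherel's theorem,

$$\frac{F(z)}{\|h\|\|P\|}=\int e^{i\omega z/L}\,\Pi_L(\omega)\,d\omega,\qquad \Pi_L(\omega)=\mathcal F\tilde h(\omega)\,\overline{\mathcal F\tilde P(\beta\omega)}.$$

Dilation by $\beta$ converges strongly to the identity. Lemma 7 therefore gives $\Pi_L\to|\mathcal F\psi|^2$ and $n_L^2\Pi_L\to\omega^2|\mathcal F\psi|^2$ in $L^1$. Write

$$e^{i\omega z/L}=1+\frac{i\omega z}{L}\mathbf 1_{|\omega|\le L}+\frac{n_L(\omega)^2}{L^2}R_L(\omega,z).$$

Here $|R_L|\le2+z^2$, and $R_L\to-z^2/2$ for $\omega\neq 0$.

The identity $\mathbf E_\theta F=1$ now shows that $\|h\|\|P\|\to1$. The variable $r_\perp$ is orthogonal to $1$ and to $z$ under $\mathbf E_\theta$, so only the last term contributes to $\mathbf E_\theta[r_\perp F]$. By dominated convergence and (2),

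$$L^2\,\mathbf E_\theta[r_\perp F(z)]\to-\frac12\,\mathbf E_\theta[r_\perp z^2]\int\psi'^2=\frac{a\rho\kappa}{6\theta}.\tag{12}$$

*The affine part.* Let $\bar X=(1-\gamma)\sum_t\gamma^t\mathbf EX_t=\int x\,h\,g$. Summing the relation $z_t=X_t-\beta X_{t+1}$ gives

$$\gamma\bar z=(\gamma-\beta)\bar X+\beta(1-\gamma)\,\mathbf EV.\tag{13}$$

By Lemmas 3 and 7, $\mathbf EV/L\to-a$.

To evaluate $\bar X$, put $\tilde g=g^L/\|P\|$. Since $g=AP$ and $\|A\|\le\beta^{-1/2}$, relation (9) and the density of $C_c^\infty$ give $\tilde g\to\psi$ in $L^2$. The Cauchy–Schwarz inequality gives

$$\int|x|\,g^2\le\beta^{-1}\int\big(|x|+\mathbf E_\theta|z|\big)P^2 .$$

So $\sqrt{|u|}\,\tilde g$ is bounded in $L^2$ and converges weakly, while $\sqrt{|u|}\,\tilde h$ converges strongly. Hence

$$\bar X/L=\|h\|\|P\|\int u\,\tilde h\,\tilde g\to\int u\psi^2=-a/3 .$$

Since $\gamma-\beta=(1-\tau)\varepsilon$ and $1-\gamma=\tau\varepsilon$, equation (13) yields

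$$\bar z=-\frac a3\,\varepsilon L\,(1+2\tau+o(1))=-\frac{a\nu}{6\theta L^2}\,(1+2\tau+o(1)).$$

Inserting this and (12) in (11) proves the expansion. It is uniform because the sequence of pairs $(\beta,\gamma)$ was arbitrary. $\square$

**Corollary 9.** *Fix $T>\max(1,1-\kappa)$, and let $\gamma\to1$.*

1. *Suppose $\kappa<1$. There is $\beta_0<1$ such that every maximizer $\beta_\gamma$ of $J(\cdot,\gamma)$ on $[\beta_0,\,1-(1-\gamma)/T]$ satisfies*
$$\frac1{1-\beta_\gamma}\sim\frac{1-\kappa}{1-\gamma}.$$
*Its gain over the true discount factor is*
$$J(\beta_\gamma,\gamma)-J(\gamma,\gamma)=K\big(3-\kappa-3(1-\kappa)^{1/3}+o(1)\big)(1-\gamma)^{2/3},$$
*and the leading coefficient is positive unless $\kappa=0$.*

2. *Suppose $\kappa>1$. Every fixed $\beta$ close enough to $1$ satisfies*
$$\liminf_{\gamma\to1}\big(J(\beta,\gamma)-J(\gamma,\gamma)\big)>0.$$
*The maximizers of $J(\cdot,\gamma)$ on $[0,\gamma]$ stay bounded away from $1$.*

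*Proof.* For the first part, choose $\beta_0$ so that the $o(1)$ term of Theorem 8 is at most $(1-\kappa)/2$ in absolute value when $\beta\ge\beta_0$. Comparison with $\beta=\gamma$ then shows that $1-\beta_\gamma=O(1-\gamma)$. In that range,

$$J^*-J(\beta,\gamma)=K(1-\gamma)^{2/3}\big((1-\kappa)\tau^{-2/3}+2\tau^{1/3}+o(1)\big).$$

The function of $\tau$ on the right has its unique minimum, $3(1-\kappa)^{1/3}$, at $\tau=1-\kappa$. Its value at $\tau=1$ is $3-\kappa$.

For the second part, $\tau\to0$ when $\beta$ is fixed. So $\liminf_\gamma J(\beta,\gamma)>J^*$ if $\beta$ is close enough to $1$. On the other hand, $J(\beta,\gamma)\to J^*$ whenever $\beta\to1$ with $\beta\le\gamma$. $\square$

*Remark* 10. If $\mathbf E[r\mid y]$ is affine in $y$, then $\pi_\gamma$ maximizes the expected true return given the perceived rewards. The true discount factor is then exactly optimal, and indeed $\kappa=0$. In general, (12) shows that discounting thins both tails of the law of the selected labels. This helps when $\mathbf E[r\mid y]$ is concave and hurts when it is convex.

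## 5 Sparse Rewards

We now return to the explanation proposed in [15]. Let $r=1$ with probability $p\in(0,1)$, and $r=0$ otherwise. By Theorem 8, $J^*$ is the frequency with which a far-sighted planner collects a reward.

**Theorem 11.** *Let $\xi$ be independent of $r$ and Gaussian, with mean $0$ and variance $\sigma^2$. Then*

$$\kappa=\frac{\theta\sigma^2\,(2J^*-1)}{\sigma^2+J^*(1-J^*)}.$$

*Hence the best discount factor of Corollary 9 is eventually higher than $\gamma$ if $J^*<1/2$, and lower than $\gamma$ if $J^*>1/2$. The first case holds for every $\sigma$ when $p\le1/(4b^2)$. Moreover, $\kappa\to-\sqrt{2\log b}/\sigma$ as $p\to0$, and $\kappa\to\sqrt{2\log b}/\sigma$ as $p\to1$.*

*Proof.* Under $\mathbf E_\theta$, the error is Gaussian with mean $\theta\sigma^2$ and variance $\sigma^2$. The reward is Bernoulli with mean $J^*$, where

$$\operatorname{logit}J^*=\operatorname{logit}p+\theta,\qquad \mathrm{KL}(J^*\,\|\,p)+\theta^2\sigma^2/2=\log b.\tag{14}$$

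Thus $\zeta_\xi=0$ and $\zeta_r/\nu_r=1-2J^*$, and (1) gives the formula. If $p\le1/(4b^2)$, then $\mathrm{KL}(\tfrac12\|p)>\log b$, so $J^*<1/2$. The two limits follow from (14), in which $\theta$ stays bounded and the relative entropy term tends to $0$. $\square$

The conclusion for sparse rewards also holds with bounded errors. A uniform error has $\zeta_\xi<0$, so (1) again gives $\kappa<0$ whenever $J^*\le1/2$.

Corollary 9 compares long horizons when $\kappa<1$. The next result shows that short horizons cannot produce a large gain from sparse rewards either.

**Proposition 12.** *In the setting of Theorem 11, suppose $\sigma\ge1/2$. Then, for all $\beta,\gamma\in[0,1)$,*

$$J(\beta,\gamma)\le J^*\exp\!\big(J^{*2}/(2\sigma^2)\big).$$

*Proof.* By continuity we may assume $\beta>0$. The logarithm of the density of $y$ has second derivative $\sigma^{-4}\operatorname{Var}(r\mid y)-\sigma^{-2}\le0$. So the density $\varphi$ of $z$ is log-concave. Log-concavity is preserved by products and by integrating out variables [16]. It is therefore preserved by convolutions and by maxima of independent copies, and it passes to weak limits. Thus $p_V$, $w$ and all the $H_t$ are log-concave.

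We first show that $\mathbf Ez_t\le0$ for every $t$. The ratio $H_1/H_0$ is nondecreasing. For $t\ge1$, the ratio $H_{t+1}(x)/H_t(x)$ is the mean of $H_t/H_{t-1}$ under the density proportional to $u\mapsto\varphi(u-\beta x)(wH_{t-1})(u)$. This density increases with $x$ in the likelihood ratio order. By induction, all the ratios are nondecreasing, so $\mathbf EX_t$ is nondecreasing in $t$.

Lemma 3, applied with discount factor $\gamma$, gives $\bar z\le0$ for every $\gamma$. Letting $\gamma\to1$ in (13) shows that $\mathbf EX_t\le0$ for all $t$. Therefore $\mathbf Ez_t\le\varepsilon\,\mathbf EX_t\le0$.

Now fix $t$, put $j=\mathbf Er_t$, and let

$$\ell(x)=\log\big(b\,\mathbf E[(wH_t)(x+\xi-\mu+\beta V)]\big).$$

This function is concave. Also $\ell''\ge-\sigma^{-2}$, because $\ell(x)+x^2/(2\sigma^2)$ is a log-Laplace transform. Lemma 4 gives $j=pe^{\ell(1)}$ and $1-j=(1-p)e^{\ell(0)}$. By Gaussian integration by parts, the error $\xi_t$ of the action taken at time $t$ satisfies

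$$\begin{aligned}\frac{\mathbf E\xi_t}{\sigma^2}&=(1-j)\ell'(0)+j\ell'(1)\\&=\ell(1)-\ell(0)+\int_0^1(x-1+j)\,\ell''(x)\,dx\\&\ge\operatorname{logit}j-\operatorname{logit}p-\frac{j^2}{2\sigma^2}.\end{aligned}$$

The inequality $\mathbf Ez_t\le0$ reads $j+\mathbf E\xi_t\le J^*+\theta\sigma^2$. If $j>J^*$, then (14) gives

$$\sigma^2\log\frac j{J^*}\le\sigma^2(\operatorname{logit}j-\operatorname{logit}J^*)\le J^*-j+\frac{j^2}2\le\frac{J^{*2}}2 .$$

So every $\mathbf Er_t$ satisfies the claimed bound, and so does their discounted average. $\square$

With one reward every $q$ steps, no choice of $\beta$ improves on $J^*=1/q$ by more than the factor $e^{2/q^2}$. The possible gain vanishes as the rewards become sparser.

Sparse penalties behave differently. Take $b=2$ and $p\to1$, so that the rare event is a missing reward. By (14) and a direct computation, the far-sighted and myopic planners miss rewards with frequencies

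$$1-J^*\sim e^{-\sqrt{2\log2}/\sigma}\,(1-p),\qquad 1-J(0,\gamma)\sim2\,\Phi\!\Big(-\frac1{\sigma\sqrt2}\Big)(1-p),$$

where $\Phi$ is the standard normal distribution function.

For $\sigma=1$, the two coefficients are about $0.31$ and $0.48$, so the far-sighted planner beats the myopic one. Yet $\kappa\to\sqrt{2\log2}>1$. For $p$ close to $1$ and $\gamma\to1$, the best discount factor in $[0,\gamma]$ is therefore positive and bounded away from $1$, as was observed in Tetris. As $\sigma\to0$, the ratio of the first coefficient to the second tends to infinity. A lower discount factor can thus reduce the frequency of penalties by an arbitrarily large factor.

Tetris itself can be read in this way. Each piece adds four cells and each line removes ten. Up to a bounded term, the game pays $0.4$ at every step until it is lost, and the loss is the rare event. This is only an analogy, since our theorems do not cover Tetris.

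## 6 Conclusion and Future Work

We determined to second order the true return of approximate value iteration on a random tree, as a function of both discount factors. The index $\kappa$ separates three regimes. The horizon should be lengthened when $\kappa<0$, shortened by a constant factor when $0<\kappa<1$, and kept bounded when $\kappa>1$. Sparse rewards with Gaussian or uniform errors fall in the first regime. Sparsity of the rewards is therefore not, by itself, a reason to lower the discount factor.

Several cases remain open. At $\kappa=1$, the next term of the expansion is needed. For $\kappa<1$, we located the optimum only among long horizons that are at most a constant multiple of the true one, and Proposition 12 limits the gain elsewhere without excluding it. Finally, errors produced by a fixed set of features are correlated across states and may grow with $\beta$. It would be useful to know whether an index like $\kappa$, estimated from Bellman residuals, still predicts the right direction in that setting.
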